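# Tree-Sparse Convex Programs with Many Global Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed block size, the recursive Schur complement method solves one KKT system of a tree-sparse program with $N$ nodes and $m$ global constraints in $O(Nm^2+m^3)$ operations. We show that a feasible tree-sparse convex program with finite variable bounds and $m=O(N)$ can be solved completely in $\tilde O((Nm+\sqrt N\,m^2)\log(1/\varepsilon))$ real arithmetic operations. Here $\varepsilon$ is a relative tolerance for objective and constraints. For $N\ge m^2$ the cost per digit equals, up to logarithmic factors, the number of coefficients in dense global constraints. The method is randomized. It requires convex node objectives, given by values, subgradients, and a bound on their variation, but no rank or strict convexity conditions. The hidden factor is polynomial in the block size for linear and convex quadratic objectives, though not for general convex ones.

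## 0. Introduction

This paper is concerned with the cost of solving convex programs whose variables are attached to the nodes of a tree. In the framework of Steinbach [17], dynamic equations and local constraints act on neighboring nodes, while $m$ global constraints may involve all $N$ nodes. Conditions on expected values in a multistage stochastic program are the standard example of the latter. Under rank and convexity assumptions, his recursion solves each KKT system of an interior method with effort linear in $N$.

The coefficient of $N$ is quadratic in $m$, however, because every node contributes to an $m\times m$ Schur complement. With blocks of fixed size, one factorization takes $O(Nm^2+m^3)$ operations, although the constraints consist of only $O(Nm)$ numbers.

We prove that the entire program, including its inequalities, can be solved in
$$\tilde O\big(Nm+\sqrt N\,m^2\big)\subseteq\tilde O(Nm+m^3)$$
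operations per digit of accuracy. Thus the coefficient of $N$ becomes linear in $m$. The algorithm is randomized and works in real arithmetic. It assumes feasibility, finite bounds, and $m=O(N)$, and it satisfies all constraints other than the bounds up to the prescribed tolerance. Theorem 2 gives the precise statement.

The best earlier bounds known to us come from solvers for programs of small treewidth. They are $\tilde O(Nm^2)$ by Dong, Lee, and Ye [8] and $\tilde O(Nm^{(\omega+1)/2})$ by Gu and Song [10], where $\omega\ge2$ is the matrix multiplication exponent. A leading term $Nm$ was known for problems without tree coupling [1, 3, 15]. Our method uses several ideas from these papers.

Section 1 collects tools, and Section 2 defines the problem and brings it to a normal form. Local models of the objective are constructed in Section 3, and the linear algebra is developed in Section 4. Section 5 presents the interior method and the main theorem. Earlier work is compared in Section 6, and open questions follow in Section 7.

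## 1. Preliminaries

**1.1. Computations.** Unit cost is charged for real arithmetic, comparisons, square roots, exponentials, logarithms, and uniform or normal random numbers. Since $\omega<5/2$ [5], the following tasks take $O(m^2\sqrt q)$ operations for $q=O(m)$: multiplying an $m\times m$ by an $m\times q$ matrix, selecting a column basis of the latter, and inverting a $q\times q$ matrix [11].

*Notational convention.* The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean or spectral norm. We put $\|\pi\|_S^2=\pi^TS\pi$ and write $P\approx_aQ$ for $e^{-a}Q\le P\le e^aQ$.

**1.2. Trees.** Let $V$ be the node set of a rooted tree. The predecessor of $j$ is denoted $i$; at the root its variables are empty. We use a clustering in the style of Frederickson [9].

**Lemma 1.** *The nodes of a tree with $N$ nodes and degrees at most three can be merged into one set by $O(\log 2N)$ rounds of disjoint pairwise unions, so that at most three edges leave any set formed. This takes $O(N)$ operations.*

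*Proof.* For $N\ge2$, more than half of the nodes have degree at most two, so at least $N/4$ edges meet such a node. Each of these edges is adjacent to at most three others. A maximal matching among them therefore has at least $N/16$ edges. Contracting it preserves the degree bound. Repeat. □

**1.3. Random sampling.** Let $n_j$ be independent Poisson variables with means $\lambda_j$, and let $L\ge1$.

(F1) If $0\le z_j\le\eta$, then $X=\sum n_jz_j$ satisfies $\mathbb E\exp((X-2\mathbb EX)/\eta)\le1$, because $e^t-1\le2t$ on $[0,1]$. Hence $X\le2\mathbb EX+\eta L$ except with probability $e^{-L}$.

(F2) Let $X_j$ be symmetric $q\times q$ matrices with $\|X_j\|\le\eta$ and $\|\sum\lambda_jX_j^2\|\le v$, and let $L\ge\log 2q$. Then $\|\sum(n_j-\lambda_j)X_j\|=O(\sqrt{vL}+\eta L)$ except with probability $e^{-L}$. This is the matrix Bernstein inequality [18], applied to binomial approximations of the $n_j$.

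(F3) Let $0<a\le1/2$, and let $\Gamma$ have $\Theta(L/a^2)$ rows with independent standard Cauchy ($\nu=1$) or normal ($\nu=2$) entries. For fixed $z$, one can estimate $\|z\|_\nu^\nu$ from $\Gamma z$ within a factor $1\pm a$, except with probability $e^{-L}$ [12]. The estimate is the median absolute entry for $\nu=1$ and the mean squared entry for $\nu=2$.

## 2. Problem Classes

**2.1. Tree-sparse programs.** We consider
$$\begin{aligned}\min_y\ &\varphi(y)=\sum_{j\in V}\varphi_j(y_i,y_j)\\ \text{s.t. }&E_j\binom{y_i}{y_j}\in[r_{lj},r_{uj}],\quad y_j\in[b_{lj},b_{uj}]\quad\forall j\in V,\\ &\sum_{j\in V}F_jy_j\in[r_l,r_u].\end{aligned}\tag{1}$$
Equations are ranges with equal limits. Hence (1) includes the outgoing, incoming, and implicit constraint structures of [17].

*Dimensions.* There are $N=|V|$ nodes. Each $y_j$ has at most $n$ components, and each $E_j$ has at most $n$ rows. The number of global rows is $m$, with $1\le m\le nN$.

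*Assumptions.*

(A1) The bounds on $y$ are finite, and (1) is feasible. Its optimal value is $\varphi^*$.

(A2) Each $\varphi_j$ is a sum of at most $n$ terms $f(l_1,\dots,l_k)$, where $l_1,\dots,l_k$ are given affine functions of $(y_i,y_j)$. Each $f$ is convex and continuous on the product of the ranges of its arguments over the variable box. An oracle returns its value and a subgradient at relative interior points. A bound $\Delta>0$ on the sum of $\max f-\min f$ over all terms is known.

To measure infeasibility, divide the violation of each nonconstant local or global row by half the length of that row's range over the box. The sum of these quotients is denoted $\operatorname{res}(y)$.

*Examples.* Arbitrary convex node objectives fit (A2) with $k=2n$. Linear objectives and convex functions of one linear form have $k=1$. So do convex quadratic objectives, after $n$ is enlarged by a constant factor: symmetric elimination from the leaves to the root writes the quadratic part as a sum of squares of forms in $(y_i,y_j)$.

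**2.2. Element programs.** Our normal form is
$$\min_p\ \sum_jf_j(p_j)\quad\text{s.t.}\quad p_j\in[-1,1]^k,\quad Gp=0,\quad Fp=0.\tag{2}$$
The indices $j$ are now called *elements*. The $f_j$ are continuous convex functions with oracles as above, and $|f_j|\le1$. The matrices have the following properties.

(B1) The elements are the leaves of a given binary tree of logarithmic height. Its nodes, viewed as sets of elements, are called *clusters*. Every cluster *cuts* at most $b$ rows of $G$, where $b\ge1$. A row is cut if it involves elements both inside and outside the cluster.

(B2) $F$ has $m$ rows and $\|F\|\le2$. There are $m$ coordinates, in distinct elements, on which $G$ vanishes and $F$ is the identity.

An *$\varepsilon$-solution* of (2) is a point of the box with $Gp=0$, $\|Fp\|_1\le\varepsilon$, and objective at most $\varepsilon$ above the optimum.

**Lemma 2.** *Let (A1) and (A2) hold and let $0<\varepsilon\le1/2$. In $(kn)^{O(1)}Nm$ operations and $O(nN)$ oracle calls one can construct a program (2) with $b=O(kn)$ and between $N$ and $O(nN)$ elements, such that each of its $\varepsilon^2/(8m)$-solutions yields a point $y$ within the bounds of (1) satisfying*
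$$\varphi(y)\le\varphi^*+\varepsilon\Delta,\qquad\operatorname{res}(y)\le\varepsilon.\tag{3}$$

*Proof.* Substitute fixed variables, rescale the others to $[-1,1]$, and give each empty node a dummy variable. Shift and scale all arguments and constraint rows so that they become linear forms $l(y)$ whose coefficients have 1-norm one or zero. Distribute the successors of each node over a chain of copies of that node, tied together by equations. The new tree has at most $2N$ nodes, each with at most two successors.

Put $\Lambda=2\Delta/\varepsilon$ and create the following elements, padded to $k$ coordinates:

- one for each scalar variable, with function zero;
- one for each objective term, with equations that set its coordinates to the arguments;
- one for each local row $l(y)\in I$, with equation $p=l(y)$ and function $\Lambda\operatorname{dist}(p,I)$;
- one for each global row $l(y)\in I$, with equation $p=l(y)/m$ and function $\Lambda\operatorname{dist}(mp,I)$.

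The equations of the last kind form $F$, and all others form $G$. Then (B2) holds. Subtract from each function its value at zero and divide by $2m\Lambda$. The resulting program is equivalent to minimizing $\varphi+\Lambda\operatorname{res}$ over the box.

For (B1), apply Lemma 1 and split the $O(n)$ elements of each node by a balanced binary tree. Attach a balanced tree of the global elements at the top. Each node owns $O(kn)$ rows of $G$, and these involve only that node and its predecessor. Thus $b=O(kn)$.

An $\varepsilon'$-solution becomes feasible when its global coordinates are changed by a total of at most $\varepsilon'$. This raises the objective by at most $\varepsilon'$. For $\varepsilon'=\varepsilon^2/(8m)$ we obtain
$$\varphi(y)+\Lambda\operatorname{res}(y)\le\varphi^*+4m\Lambda\varepsilon'=\varphi^*+\varepsilon\Delta.$$
Since $\varphi(y)\ge\varphi^*-\Delta$, this gives (3). □

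*Notational convention.* From here through the proof of Theorem 1, $N$ is the number of elements, so that $m\le N$. Positive constants $c,C$ depend only on $k$. We put
$$L=\lceil C_0\log(2bN\log(2/\varepsilon))\rceil,$$
where the constant $C_0$ is chosen last and sufficiently large. In particular, $L$ exceeds the height of the cluster tree. The symbol $\tilde O$ hides constants and a fixed power of $bL$.

**2.3. Conic form.** Let $d=k+2$ and
$$K_j=\{\lambda(1,p,t):\ \lambda\ge0,\ \|p\|_\infty\le1,\ f_j(p)-2\le t\le1\}\subset\mathbb R^d.$$
Denote the dual cone by $K_j^*$. Given $z$, at most one oracle call either confirms $z\in K_j$ or produces $0\ne q\in K_j^*$ with $q^Tz\le0$. Indeed, one first tests $\lambda>0$, $\|p\|_\infty<1$, and $t<1$, and then uses the subgradient inequality.

We use variables $x_j=(1,p_j,t_j)$ and extend $G$ and $F$ by zero columns. Let $\mathcal T$ be the space of directions $\xi$ with $G\xi=0$ in which every block has first coordinate zero. Put $\mathcal W=\mathcal T\cap\ker F$, $x_j^0=(1,0,0)$, and $s_j^0=(6,0,1)$. Then (2) amounts to minimizing $\sum t_j$ over $x\in x^0+\mathcal W$ with $x_j\in K_j$.

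If $x$ is feasible, $x^*$ is optimal, and $s\in s^0+\mathcal W^\perp$ has blocks $s_j\in K_j^*$, then
$$\sum_j(t_j-t_j^*)=s^T(x-x^*)\le s^Tx.\tag{4}$$

## 3. Local Models

We fix one element and omit its index. The cones $K$ and $K^*$ are both approximated from inside by simplicial cones.

**3.1. Frames.** A *frame* for $(x,s,\mu)$, $\mu>0$, is a pair of nonsingular $d\times d$ matrices $A,B$ with columns in $K$ and $K^*$, respectively, such that $A\mathbf 1=x$ and $\mu B\mathbf 1=s$. The matrix $M=B^TA$ has nonnegative entries. Define
$$\gamma=\mathbf 1^TM\mathbf 1=x^Ts/\mu,\qquad\alpha=\mathbf 1^TM^{-1}\mathbf 1,\qquad\psi=\gamma-\log|\det M|,$$
$$u=B\mathbf 1-A^{-T}\mathbf 1,\qquad v=A\mathbf 1-B^{-T}\mathbf 1.$$
The frame is *certified* if $\alpha>\|M^{-1}\|_F/(16d^{5/2})$.

**Lemma 3.** *If a frame is not certified, at most one oracle call yields a frame for the same $(x,s,\mu)$ whose value $\psi$ is smaller by at least $1/(64d^2)$.*

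*Proof.* Suppose first that we know a point $Aw\in K$ with $w\neq0$ and
$$\mathbf 1^Tw\le\|w\|/(4d).\tag{5}$$
Scale to $\|w\|=1$, let $w_h$ be a largest component, and put $g=w_h-\mathbf 1^Tw$. If $w_h\ge0$, then
$$1\le\|w\|_1\le2dw_h-\mathbf 1^Tw\le2dg+1/2.$$
If $w_h<0$, then $g\ge1-1/d$. In both cases $g\ge1/(4d)$.

With $t=1/(8d)$ and the unit vector $e_h$, replace $A$ by $A(I-t\operatorname{Diag}w+twe_h^T)$. The columns remain in $K$ and their sum is unchanged. The value $\log|\det A|$ grows by
$$\sum_{i\ne h}\log(1-tw_i)\ge tg-t^2\ge1/(64d^2).$$
The same operation applies to $B$ if $Bw\in K^*$ and (5) holds.

It remains to find such a point. Let $M^{-1}e_i$ be a longest column of $M^{-1}$, and put $w^\pm=M^{-1}(\mathbf 1\pm e_i/(4d))\neq0$. As the frame is not certified,
$$\mathbf 1^T(w^++w^-)=2\alpha\le\frac{\|w^+-w^-\|}{4d}\le\frac{\|w^+\|+\|w^-\|}{4d}.$$
So one of the two vectors, say $w$, satisfies (5). Query $Aw$. If it lies in $K$, we are done. Otherwise we obtain $0\ne Bw'\in K^*$ with $(w')^T(\mathbf 1\pm e_i/(4d))\le0$, and then $w'$ satisfies (5). □

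**Lemma 4.** *Frames have the following properties.*

(a) *$\|M\|\le\gamma\le2\psi$ and $\|M^{-1}\|\le e^\psi$.*

(b) *A certified frame has $u^Tv\ge-2d$. There is a constant $\psi_0$ such that it has $u^Tv\ge1$ whenever $\psi\ge\psi_0$.*

(c) *Let $(A,B)$ and $(\hat A,\hat B)$ be frames with primal points $x,\hat x$ and values at most $\bar\psi$. If $\|\hat A^{-1}(x-\hat x)\|\le3/4$, then $\|A^{-1}\hat A\|$ and $\|\hat A^{-1}A\|$ are at most $8\bar\psi e^{\bar\psi}$.*

*Proof.* The sum of the singular values $\sigma_i$ of $M$ is at most the sum of its absolute entries, which is $\gamma$. Hence $\psi\ge\gamma/2+\sum(\sigma_i/2-\log\sigma_i)$. All summands are positive, and (a) follows.

We have $u^Tv=\gamma+\alpha-2d$. For a certified frame, $\alpha>0$ and $\psi\le\gamma+d\log(16d^{5/2}\alpha)$. Thus $\psi$ is bounded by a constant if $u^Tv<1$. This proves (b).

For (c), consider the norm $[\xi]_x=\inf\{t\ge0:tx\pm\xi\in K\}$. If $tx\pm\xi\in K$, then $|B^T\xi|\le tM\mathbf 1$ componentwise. Since $A^{-1}=M^{-1}B^T$, part (a) gives
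$$[\xi]_x\le\|A^{-1}\xi\|\le2\psi e^\psi[\xi]_x.\tag{6}$$
By hypothesis, $x-\hat x/4$ and $7\hat x/4-x$ lie in $K$. The norms $[\cdot]_x$ and $[\cdot]_{\hat x}$ therefore agree within a factor four. Apply (6) to both frames. □

**3.2. Moving a frame.** Suppose that $\psi\le C$ and that the point moves by $\Delta x=Aw$ and $\Delta s=\mu Bw'$, with $\|w\|,\|w'\|\le1/2$. To *refresh* the frame, replace it by $(A\operatorname{Diag}(\mathbf 1+w),B\operatorname{Diag}(\mathbf 1+w'))$ and apply Lemma 3 until it is certified.

After the rescaling, the value is
$$(\mathbf 1+w')^TM(\mathbf 1+w)-\log|\det M|-\sum_i\log\big((1+w_i)(1+w_i')\big).$$
Taylor expansion therefore bounds the final value by
$$\psi^+\le\psi+u^T\Delta x+v^T\Delta s/\mu+C(\|w\|^2+\|w'\|^2).\tag{7}$$
Since values are positive, a refresh takes $O(1)$ operations and oracle calls.

## 4. KKT Solution

**4.1. Projections.** Each element carries a nonsingular matrix $\hat A_j$. Put $D_j=(\hat A_j\hat A_j^T)^{-1}$ and $D=\operatorname{Diag}(D_j)$. We use the inner product $\langle\xi,\zeta\rangle=\xi^TD\zeta$, its norm $|\xi|$, and the block norms $|\xi_j|=\|\hat A_j^{-1}\xi_j\|$.

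Let $\Pi$ and $\Pi_{\mathcal W}$ be the orthogonal projections onto $\mathcal T$ and $\mathcal W$ in this inner product. With $Z=\Pi D^{-1}F^T$ we have
$$Z^TD=F\Pi,\qquad S:=FZ=Z^TDZ,\qquad\Pi_{\mathcal W}=\Pi-ZS^{-1}F\Pi.\tag{8}$$
The Schur complement $S$ is positive definite by (B2). It will never be formed.

We shall project sparse random vectors onto $\mathcal T$. The next lemma limits how far the projection can spread them.

**Lemma 5.** *Let $Q_{ij}$ be the operator norm of the block $\Pi_{ij}$ with respect to the block norms. Then $Q$ is symmetric, $0\le Q_{ij}\le1$, and $\|Q\|\le\kappa:=\sqrt b\,L$.*

*Proof.* Work in the coordinates $\hat A_j^{-1}\xi_j$, where $\Pi$ is a Euclidean projection. The first two claims are then clear.

Omitting the rows cut by a cluster $J$ decouples $J$ from its complement. Hence $\Pi$ differs by a projection of rank at most $b$ from a matrix that is block diagonal for this partition. If $J'$ is the sibling of $J$, it follows that
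$$\|Q_{JJ'}\|\le\|\Pi_{JJ'}\|_F\le\sqrt b.$$
Sibling pairs of a given depth are disjoint, so their blocks together form a matrix of norm at most $\sqrt b$. Every off-diagonal entry of $Q$ belongs to exactly one such block. Sum over the depths and add the diagonal. □

**4.2. Implicit recursion.** Let $T=(D^{-1}F^T\ \ \hat u\ \ \hat v\ \ \tilde a)$, where the last three columns will be specified in Section 5. A vector is *represented* if it is given in the form $\Pi Tw+Tw'$ with $w,w'\in\mathbb R^{m+3}$.

**Lemma 6.** *After $\tilde O(Nm)$ operations of preprocessing, each of the following tasks takes $\tilde O(m)$ operations.*

(a) *Change $\hat A_j$ and $T_j$ for one element, or return the block row $(\Pi T)_j$.*

(b) *Return $F\Pi\hat u$ and $F\Pi\hat v$.*

(c) *For a represented vector $z$, add $z$ to a stored vector $x$, or add $\mu Dz$ to a stored vector $s$. Return one block $x_j$ or $s_j$.*

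*In addition:*

(d) *For a represented $z$ and $\nu\in\{1,2\}$, one can draw independent Poisson variables with means $\lambda_j=\|\hat A_j^{-1}z_j\|_\nu^\nu$ and list the nonzero ones in $\tilde O(m(1+\sum\lambda_j))$ operations.*

*A sequence of tasks containing at most $q$ draws, chosen adaptively from the outputs, can be coupled to an exact execution with these costs except with probability $O(qNe^{-L})$.*

*Proof.* For a cluster $J$, consider directions on $J$ that satisfy all equations of $\mathcal T$ internal to $J$. The *boundary vector* $g$ of such a direction lists the partial sums over $J$ of the cut rows. It has at most $b$ components, and we store a basis of its possible values.

Let $\xi_J(g,w)$ be the unique such direction with boundary vector $g$ that is nearest to $(Tw)_J$. It is linear in $(g,w)$. The squared distance has the form
$$g^TH_Jg+2g^TH'_Jw+(\text{a function of }w).$$
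We store $H_J$ and $H_J'$. The last term has $\Theta(m^2)$ coefficients, but it does not affect any minimizer and is omitted.

The boundary vectors of the two children of $J$ minimize the sum of their squared distances. The constraints say that each is a possible boundary vector, that their partial sums cancel on rows internal to $J$, and that they add up to $g$ on cut rows. This problem has at most $2b$ unknowns. Its solution map, which is linear in $(g,w)$, and the matrices $H_J,H'_J$ are therefore computed in $\tilde O(m)$ operations. At the root, $g$ is empty and $\xi_J=\Pi Tw$.

A change in one element affects only its ancestors. A block row is obtained by composing solution maps along one path. This proves (a).

For (b), store in each cluster the map $(g,w)\mapsto\sum_{j\in J}F_j\xi_j$, with $w$ restricted to the two coordinates belonging to $\hat u,\hat v$. It has $m$ rows and at most $b+2$ columns, and it is updated in the same way.

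For (c), each cluster holds a pending triple $(g,w,w')$ for $x$ and another for $s$. A new increment is added at the root. Before an element is read or changed, the pending triples on its path are passed to both children through the solution maps, from the root downwards. At the element itself they are evaluated. The data of a cluster thus never change while a nonzero triple is pending there, so the stored values are exact.

For (d), choose once and for all the matrices $\Gamma$ of (F3) with accuracy $1/(10L)$. Store in each cluster the linear map from $(g,w,w')$ to $\sum_{j\in J}\Gamma_j\hat A_j^{-1}z_j$. These maps have $O(L^3)$ rows, so maintaining them costs $\tilde O(m)$ per change. While descending the tree, we can now estimate $\sum_{j\in J}\lambda_j$ for both children of the current cluster.

Let $\Lambda$ be the estimate at the root. Start a Poisson number of particles with mean $4\Lambda$, and send each one down the tree with branching probabilities proportional to the estimates. A particle reaches $j$ with a probability $q_j$ that is computed on the way. If all estimates are accurate, then $q_j\ge\lambda_j/(2\sum_i\lambda_i)$. Compute $\lambda_j$ exactly and keep the particle with probability $\lambda_j/(4\Lambda q_j)\le1$. By Poisson thinning, the retained counts have exactly the required law. The number of particles is bounded by (F1).

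That law does not depend on $\Gamma$. We may therefore couple the execution to one with ideal draws, up to the first inaccurate estimate. The queries of the ideal execution are independent of $\Gamma$, so (F3) and a union bound over queries and clusters apply. □

**4.3. The Schur complement.** A *draw* with intensities $\lambda_j$ is the block diagonal matrix $R=\operatorname{Diag}((n_j/\lambda_j)I)$, where the $n_j$ are fresh Poisson variables with means $\lambda_j$ and $0/0=0$. Put $S_R=Z^TRDZ$. Intensities are added by adding independent counts.

Let $\theta>0$ be a small constant. For $t\ge1$, let $2^{h(t)}$ be the largest power of two dividing $t$.

**Lemma 7.** *Let $D$ change, possibly adaptively, at times $t=1,\dots,t_{\max}<2^L$. Assume the following.*

- *Consecutive matrices $D$ agree within a constant factor.*
- *At most $2\cdot4^{h(t)}$ block changes occur at the times in $(t-2^{h(t)},t]$.*
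- *Initially we know a symmetric $P^-$ and a matrix $Y^-$ with $\tilde O(m)$ rows such that $(P^-)^{-1}\approx_CS$ and $(Y^-)^TY^-\approx_CS$.*

*Then at each time $t\ge0$ one can provide a matrix $P\approx_\theta S^{-1}$, a matrix $Y$ with $\tilde O(m)$ rows and $Y^TY\approx_\theta S$, and intensities $\lambda_j^0$ with sum $\tilde O(m)$ that can be sampled by $O(L)$ calls of Lemma 6(d). A draw with intensities $\lambda_j\ge\lambda_j^0$ has $S_R\approx_\theta S$ except with probability $e^{-L}$.*

*The cost is $\tilde O(t_{\max}m^2+m^{5/2})$, plus $\tilde O(m)$ per block change. The construction fails with probability $O((t_{\max}+1)NLe^{-L})$.*

*Proof.* The identity
$$\pi^TS\pi=\max_{\xi\in\mathcal T}\,(2\pi^TF\xi-|\xi|^2)\tag{9}$$
shows that consecutive matrices $S$ agree within a constant factor. The previous $P,Y$ can thus serve as $P^-,Y^-$. Put $\vartheta=\theta/(6L)$.

(1) *Sampling.* The leverage scores $\operatorname{lev}_j=\operatorname{tr}(S^{-1}Z_j^TD_jZ_j)$ add up to $m$. Take $O(L)$ vectors $\pi_i=P^-(Y^-)^Tg_i$ with fresh standard normal $g_i$. Their covariance is within a constant factor of $S^{-1}$. By (F3), the mean of $|Z_j\pi_i|^2$ over $i$ is within a constant factor of $\operatorname{lev}_j$ for every $j$. Let $\lambda_j^0$ be this mean times $CL/\vartheta^2$.

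Suppose $\lambda_j\ge\lambda_j^0$. The matrices $S^{-1/2}Z_j^TD_jZ_jS^{-1/2}/\lambda_j$ are positive semidefinite, have norm at most $c\vartheta^2/L$, and have $\lambda$-weighted sum $I$. Hence (F2) gives $S_R\approx_\vartheta S$. One draw with intensities $\lambda^0$ yields $Y$, with block rows $\sqrt{n_j/\lambda_j^0}\,\hat A_j^{-1}Z_j$. All this takes $\tilde O(m^2)$ operations.

(2) *An implicit inverse.* For a sufficiently small constant $c$, the symmetric matrix
$$\hat P=\sum_{0\le i<CL}(I-cP^-Y^TY)^i\,cP^-$$
satisfies $\hat P\approx_\vartheta(Y^TY)^{-1}$, and so $\hat P\approx_{2\vartheta}S^{-1}$. It can be applied to $q=O(m)$ vectors in $\tilde O(m^2\sqrt q)$ operations.

(3) *An explicit inverse.* If $t=0$ or $4^{h(t)}\ge m$, set $P=(Y^TY)^{-1}$. Otherwise let $S',P'$ be the matrices of time $t-2^{h(t)}$. Let $U^T$ consist of the block rows $Z_j$ of the elements changed since then, each recorded just before the time of its change. Delete dependent rows. At most $2d\,4^{h(t)}$ remain.

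The vector $\xi=Z\pi$ is characterized by $\xi\in\mathcal T$ and $F^T\pi-D\xi\in\mathcal T^\perp$. It is unaffected by changes of blocks $D_j$ with $\xi_j=0$. Therefore $S\pi=S'\pi$ whenever $U^T\pi=0$.

For positive definite $H$, put $H_U=H-HU(U^THU)^{-1}U^TH$. Then
$$z^TH_Uz=\max_{U^T\pi=0}\,(2z^T\pi-\pi^TH^{-1}\pi).$$
If $P'\approx_a(S')^{-1}$, this formula gives $P'_U\approx_{a+2\vartheta}\hat P_U$. Since $\hat P-\hat P_U$ is positive semidefinite,
$$P:=P'_U+(\hat P-\hat P_U)\approx_{a+4\vartheta}S^{-1}.$$
Each passage from $t$ to $t-2^{h(t)}$ removes a binary one from $t$. The accumulated error is thus at most $(4L+1)\vartheta\le\theta$.

Computing $P$ requires only $P'$, $P'U$, and $\hat PU$. With $h=h(t)$ it takes $\tilde O(m^22^h)$ operations, and this happens at most $t_{\max}/2^h$ times for each $h$. Direct inversion takes $\tilde O(m^{5/2})$ operations and happens at most $1+t_{\max}/\sqrt m$ times. □

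## 5. The Interior Method

**5.1. Algorithm.** Fix a sufficiently small constant $\theta$ and put
$$\rho=\frac{\theta}{\kappa L},\qquad\sigma=\frac{\theta\rho}{\kappa},\qquad\eta=\frac{\theta\sigma}{L}.$$
The iterates $x,s$ are stored as in Lemma 6, and the residual $r=Fx$ is stored explicitly. Each element has a certified frame $(A_j,B_j)$ for the point at which it was last refreshed. To *reset* an element means to set $\hat A_j=A_j$. The stored frames define
$$\omega_j=e^{L\psi_j},\qquad\Omega^2=\sum_j\omega_j^2,\qquad\hat u_j=\omega_jD_j^{-1}u_j,\qquad\hat v_j=\omega_jv_j.$$
These quantities are updated at every refresh and reset.

*Initialization.* Start with $x=x^0$, $s=s^0$, and $\mu=6$. Every $K_j$ lies between the cones over $[-1,1]^{k+1}$ and $[-3,3]^{k+1}$. The point $x_j^0$ is interior to the first cone, and $s_j^0$ is interior to the dual of the second. Hence one fixed frame serves for all elements. Certify it for each element by Lemma 3, and reset all elements.

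By (6), the matrices $D_j$ are now within a constant factor of $I$. By (9) and (B2), so is $S$. Thus Lemma 7 can be started with $P^-=Y^-=I$.

*Phases.* A phase keeps $\mu$ fixed and restarts Lemma 7 from the most recent $P,Y$. It performs the following step for $t=1,2,\dots$ as long as $\max_j\psi_j>\psi_0+1$.

(S1) Put $\tau=\sigma/\Omega$, $\pi=P(\tau F\Pi\hat u-r)$, and $a=Z\pi$. Draw $R$ with intensities $\lambda_j=\lambda_j^0+\|\hat A_j^{-1}a_j\|_1/\eta$. Store the sparse vector $\tilde a=Ra$ in the last column of $T$.

(S2) Form the represented vectors
$$\xi=\Pi(\tilde a-\tau\hat u),\qquad\zeta=-\tau(\hat v-\Pi\hat v+ZPF\Pi\hat v).$$
Add $\xi$ to $x$ and $\mu D\zeta$ to $s$. Add $\sum_jZ_j^TD_j\tilde a_j-\tau F\Pi\hat u$ to $r$.

(S3) Draw Poisson variables with means $(\|\hat A_j^{-1}\xi_j\|_1+\|\hat A_j^{-1}\zeta_j\|_1)/\eta$. Refresh each element with a positive count, and record the block norm of the resulting change of $A_j\mathbf 1$. Clear the last column of $T$.

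(S4) For each $h\ge0$ with $2^h\mid t$, reset all elements whose recorded changes during the last $2^h$ steps add up to at least $1/(4L)$. Update $P,Y,\lambda^0$ by Lemma 7.

At the end of a phase, refresh and reset all elements. Then halve $\mu$ and double every $B_j$, which preserves certification.

By (8), the update in (S2) maintains $r=Fx$. Moreover, $\xi\in\mathcal T$, and $\zeta$ is orthogonal to $\mathcal W$ in $\langle\cdot,\cdot\rangle$. The relations $x\in x^0+\mathcal T$ and $s\in s^0+\mathcal W^\perp$ therefore hold exactly.

**5.2. Analysis.** Put $\delta_j=|\xi_j|+|\zeta_j|$, and let $\ell_j$ be the sum of the $\delta_j$ since the last refresh of $j$. Let $\psi_1\ge3(\psi_0+2)$ be a constant that bounds the initial values $\psi_j$.

**Lemma 8.** *With probability at least $1-1/(10N)$, the following statements hold during the first $O(\log(N/\varepsilon))$ phases.*

(a) *All stored frames have $\psi_j\le\psi_1+1$. The matrices $A_j^{-1}\hat A_j$ and their inverses have norm at most $C$.*

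(b) *$\|r\|_{S^{-1}}\le\sqrt\theta\,\sigma$ before each step and at the end of each phase.*

(c) *$\ell_j\le\rho$ for all $j$, and $\sum_j\delta_j\le C\kappa\sigma\sqrt N$ in each step.*

(d) *Each test of level $h$ in (S4) resets at most $4^h$ elements.*

(e) *Each phase has $O(\sqrt N/\sigma)$ steps and ends with $x^Ts\le CN\mu$.*

*Proof.* We use induction over the steps and stop at the first failure of a random estimate. The constants $c,C$ below do not depend on $\theta$ or $C_0$.

By (a) and Lemma 4, $|\hat u|,|\hat v|\le C\Omega$. Since $B_j^{-1}=M_j^{-T}A_j^T$, the frame coordinates of the primal and dual displacement since the last refresh have norm at most $C\ell_j$. By (a), a reset changes $D_j$ by a bounded factor. By (d), the number of resets in $(t-2^{h(t)},t]$ is at most
$$\sum_{h\le h(t)}2^{h(t)-h}4^h\le2\cdot4^{h(t)}.$$
By (e), a phase has fewer than $2^L$ steps. Thus Lemma 7 applies.

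(1) *Residual.* Put $q=\tau F\Pi\hat u-r$. By (8) and (b), $\|q\|_{S^{-1}}\le C\sigma$. The new residual is $(S_RP-I)q$. As $S_R\approx_\theta S$ and $P\approx_\theta S^{-1}$, its $S^{-1}$-norm is at most $C\theta\sigma$.

At most two rounds of resets change $D$ before the next step, because a phase without steps leaves $D$ unchanged. They multiply this norm by at most a constant. This proves (b) for small $\theta$.

For the current step, (8) and (b) also give
$$|a-\tau\Pi\hat u+\tau\Pi_{\mathcal W}\hat u|\le C\sqrt\theta\,\sigma,\qquad|\zeta+\tau(I-\Pi_{\mathcal W})\hat v|\le C\theta\sigma.\tag{10}$$
In particular, $|a|,|\zeta|\le C\sigma$.

(2) *Movement.* With $Q$ from Lemma 5,
$$|(\Pi\tilde a)_j|\le X_j:=\sum_in_iQ_{ji}|a_i|/\lambda_i.$$
Each coefficient of $n_i$ is at most $\eta$. The vector of conditional means $\bar X_j=\sum_iQ_{ji}|a_i|$ has norm at most $\kappa|a|$. Define
$$\beta_j=\tau|(\Pi\hat u)_j|+|\zeta_j|+2\bar X_j,\qquad\text{so that}\qquad\|\beta\|\le C\kappa\sigma.$$
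By (F1), the product of $\exp((X_j-2\bar X_j)/\eta)$ over consecutive steps is a supermartingale. For each element and each interval $I$ of steps, Markov's inequality gives
$$\sum_{t\in I}\delta_j^{(t)}\le\sum_{t\in I}\beta_j^{(t)}+\eta L\tag{11}$$
except with probability $e^{-L}$.

Next let $z\ge0$ be a unit vector fixed before the draw. The Poisson sum $\sum z_jX_j$ has coefficients at most $\kappa\eta$ and mean at most $\kappa|a|$. By (F1) it is at most $C\kappa\sigma$. Taking $z_j=\omega_j/\Omega$ and $z_j=1/\sqrt N$ yields
$$\sum_j\omega_j\delta_j\le C\kappa\sigma\Omega,\qquad\sum_j\delta_j\le C\kappa\sigma\sqrt N.\tag{12}$$

(3) *Refreshes and resets.* For a single step, (11) gives $\delta_j\le C\kappa\sigma\le\rho/2$. Element $j$ escapes a refresh in (S3) with conditional probability at most $e^{-\delta_j/\eta}$. From any given starting step, the quantity $\exp(\sum\delta_j/\eta)$, set to zero at the first refresh, is therefore a supermartingale. So the probability of accumulating $\rho/2$ without being refreshed is at most $e^{-\rho/(2\eta)}\le e^{-L}$. Hence $\ell_j<\rho/2$ before each step, and (c) follows.

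Suppose that a test over an interval $I$ of length $2^h$ resets $j$. The recorded changes add up to at most $C(\rho+\sum_I\delta_j^{(t)})$. As $\rho$ and $\eta L$ are at most $\theta/L$, inequality (11) implies $\sum_I\beta_j^{(t)}\ge c/L$. On the other hand,
$$\Big\|\sum_{t\in I}\beta^{(t)}\Big\|\le C2^h\kappa\sigma\le C2^h\theta^2/L.$$
For small $\theta$, at most $4^h$ components can be that large. This proves (d).

(4) *Descent.* During a phase, $\Omega\ge e^{L(\psi_0+1)}$. Lemma 4(b) gives
$$\langle\hat u,\hat v\rangle=\sum_j\omega_j^2u_j^Tv_j\ge\Omega^2-(2d+1)Ne^{2L\psi_0}\ge\Omega^2/2.$$
Since $\langle\hat u,\hat v\rangle=\langle\Pi_{\mathcal W}\hat u,\hat v\rangle+\langle\hat u,(I-\Pi_{\mathcal W})\hat v\rangle$, it follows that
$$|\Pi_{\mathcal W}\hat u|^2+|(I-\Pi_{\mathcal W})\hat v|^2\ge c\Omega^2.$$

The sampling error $\langle\Pi\hat u,\tilde a-a\rangle$ is a centered Poisson sum with coefficients at most $C\Omega\eta$ in absolute value and variance at most $C\Omega^2\eta\sigma$. By (F2), it is at most $C\sqrt\theta\,\sigma\Omega$. Together with (10) and $\Pi a=a$, this gives for small $\theta$
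$$\langle\hat u,\xi\rangle+\langle\hat v,\zeta\rangle\le-c\sigma\Omega.\tag{13}$$

(5) *Potential.* Put $o_j=u_j^T(x_j-A_j\mathbf 1)+v_j^T(s_j/\mu-B_j\mathbf 1)$, so that $|o_j|\le C\ell_j$. Define
$$\Phi=\sum_j\omega_j\big(1+Lo_j+C_1L^2\rho\,\ell_j\big).$$
By (7), a refresh multiplies $\omega_j$ by at most $\exp(Lo_j+CL\ell_j^2)$. Since $L\ell_j\le L\rho\le\theta$, this is at most the parenthesis above for a suitable constant $C_1$. A refresh also sets $o_j=\ell_j=0$, so it does not increase $\Phi$. Resets leave $\Phi$ unchanged. For small $\theta$, all parentheses lie in $[1/2,2]$.

By (12) and (13), step (S2) changes $\Phi$ by at most
$$-cL\sigma\Omega+CL^2\rho\kappa\sigma\Omega=-(c-C\theta)L\sigma\Omega.$$
As $\Omega\ge\Phi/(2\sqrt N)$, each step multiplies $\Phi$ by at most $1-cL\sigma/\sqrt N$.

A phase that starts with all $\psi_j\le\psi_1$ starts with $\Phi\le Ne^{L\psi_1}$. It therefore keeps $\omega_j\le2Ne^{L\psi_1}$, and hence $\psi_j\le\psi_1+1$. Since $\Phi\ge1/2$, it has $O(\sqrt N/\sigma)$ steps.

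After the final refresh, $\psi_j\le\psi_0+2$ by (7). Thus $x^Ts=\mu\sum\gamma_j\le CN\mu$. Doubling $B_j$ adds at most $\gamma_j\le2\psi_j$ to $\psi_j$, so the next phase again starts with $\psi_j\le\psi_1$. This proves (e) and the first part of (a).

(6) *Metrics.* After (S4), the steps since the last reset of $j$ split into at most $2L$ aligned dyadic intervals. None of them triggered a reset. Thus $\|\hat A_j^{-1}(A_j\mathbf 1-\hat A_j\mathbf 1)\|\le1/2$. One further refresh raises this to at most $1/2+C\rho\le3/4$. Lemma 4(c) gives the second part of (a).

In total we have used $(bNL\log(2/\varepsilon))^{O(1)}$ random estimates, including those of Lemmas 6 and 7. Each fails with probability $O(e^{-L})$. A sufficiently large $C_0$ gives the stated probability. □

**5.3. Complexity.**

**Theorem 1.** *Let (2) have $N$ elements and satisfy (B1) and (B2), and let $0<\varepsilon\le1/2$. With probability at least $1-1/(10N)$, an $\varepsilon$-solution is computed in $\tilde O((Nm+\sqrt N\,m^2)\log(1/\varepsilon))$ operations and $\tilde O(N\log(1/\varepsilon))$ oracle calls.*

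*Proof.* Run $O(\log(N/\varepsilon))$ phases, until $x^Ts\le\varepsilon/4$.

The intensities in (S1) add up to $\tilde O(m+\sqrt N)$, since $|a|\le C\sigma$. Those in (S3) add up to $\tilde O(\sqrt N)$ by Lemma 8(c). Each refresh causes $O(L)$ bookkeeping operations and resets. By Lemmas 6 and 7, a step therefore takes $\tilde O(m^2+m\sqrt N)$ amortized operations and $\tilde O(\sqrt N)$ oracle calls.

A phase has $\tilde O(\sqrt N)$ steps. Its beginning and end take $\tilde O(Nm+m^{5/2})$ operations and $O(N)$ calls. Since $m\le N$, the totals are as claimed.

It remains to reduce the residual. The point $\bar x=x-ZS^{-1}r$ lies in $x^0+\mathcal W$, and $|\bar x-x|\le\sigma$. All frames are current. Hence $\bar x_j\in K_j$ and, as $M_j$ is nonnegative, $s^T\bar x\le2s^Tx$. By (4), $\bar x$ is optimal within $\varepsilon/2$.

Obtain $P$ for the final metric from Lemma 7, and iterate $\pi\leftarrow\pi+P(r-FZ\pi)$ from $\pi=0$. Each iteration takes $\tilde O(Nm)$ operations and at least halves $\|\pi-S^{-1}r\|_S$. After $O(\log(N/\varepsilon))$ iterations, the point $x'=x-Z\pi\in x^0+\mathcal T$ satisfies
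$$|x'-x|\le2\sigma,\qquad|x'-\bar x|\le c\varepsilon/N.$$
The first bound gives $x_j'\in K_j$.

The columns of $\hat A_j$ lie in $K_j$ and their first coordinates add up to one, so $\|\hat A_j\|\le C$. With $c$ small, the second bound therefore gives $\|Fx'\|_1\le\varepsilon$ and $\sum t'_j\le\sum t_j^*+\varepsilon$. Since $f_j(p_j')\le t_j'+2$, the vector $p'$ is an $\varepsilon$-solution. □

**Theorem 2.** *Let the tree-sparse program (1) have $N$ nodes, block size $n$, and $1\le m\le nN$ global constraints. Assume (A1) and (A2), and let $0<\varepsilon\le1/2$. In the model of §1.1, a randomized algorithm finds, with probability at least $1-1/(10N)$, a point $y$ within the bounds such that*
$$\varphi(y)\le\varphi^*+\varepsilon\Delta,\qquad\operatorname{res}(y)\le\varepsilon.$$
*It uses at most*
$$\chi\cdot\big(Nm+\sqrt N\,m^2\big)\log(1/\varepsilon)\ \text{ operations and }\ \chi\cdot N\log(1/\varepsilon)\ \text{ oracle calls},$$
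*where $\chi=C(k)\,\big(n\log(2nN\log(2/\varepsilon))\big)^{O(1)}$ with an absolute exponent.*

*Proof.* Apply Theorem 1 with accuracy $\varepsilon^2/(8m)$ to the program of Lemma 2. Abort if the stated cost is exceeded. □

*Remarks.* The bound holds for every tree shape and involves no condition number of the constraints. For linear and convex quadratic objectives $k=1$, so all dependence on $n$ is polynomial.

Fast matrix multiplication is used only in Lemma 7. With ordinary multiplication, an update of level $h$ there takes $\tilde O(m^24^h)$ operations and a direct inversion takes $\tilde O(m^3)$. Theorem 2 then holds with $\sqrt N\,m^{5/2}$ in place of $\sqrt N\,m^2$, and the leading term remains $Nm$.

## 6. Other Interior Approaches

In this section the block size is fixed, and costs of complete algorithms are stated per digit of accuracy.

**6.1. Small treewidth.** Dense global constraints raise the treewidth to $\Theta(m)$. The solver of Dong, Lee, and Ye [8], which also handles convex blocks of bounded dimension, then takes $\tilde O(Nm^2)$ operations. Gu and Song [10] obtain $\tilde O(Nm^{(\omega+1)/2})$ for linear programs; see also [6]. Their bound is at least $Nm^{3/2}$ for every value of $\omega$. Up to logarithmic factors, Theorem 2 saves a factor of at least $\min\{\sqrt m,\sqrt{N/m}\}$ over it. Even for a single linear system, the treewidth factorization of Solomonik [16] has the bound $O(Nm^{\omega-1})$.

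The solvers in [6, 8] return exactly feasible points when an inner radius is known. We need no interior point but allow the residual in (3).

**6.2. Programs without tree coupling.** Linear programs with only $m$ equations are solved in $\tilde O(Nm+m^3)$ operations in [3] and in $\tilde O(Nm+m^{5/2})$ operations in [1]. The latter bound is at least as good as ours for that special class. These results do not give such bounds for (1), where the dynamics contribute $\Theta(N)$ further equations.

For convex blocks coupled only by $m$ equations, Liu, Peng, Tang, Weng, and Yang [15] obtain $\tilde O(Nm+\sqrt N\,m^6)$. Our bound has $m^2$ in place of $m^6$, for the class (1), and it admits tree coupling.

**6.3. Discussion.** Several ingredients come from earlier work.

- Sampled steps controlled by an exponential potential are due to Cohen, Lee, and Song [4].
- Sampling the Schur complement by leverage scores, and correcting the resulting infeasibility in later steps, follows [2, 3].
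- Implicit iterates and sketches on a cluster tree appear in [6, 8].
- The dyadic schedule is standard in robust interior methods [14], and inverse maintenance at amortized cost $\tilde O(m^2)$ goes back to Lee and Sidford [13].
- Refining inner and outer approximations of oracle sets within an interior method is the idea of Dong et al. [7]. The exchange in Lemma 3 is a variant of the simplex update of Yamnitsky and Levin [19].

The difficulty specific to (1) is that a sampled correction for the global constraints violates the dynamics. It must be projected back onto them, which destroys its sparsity. Lemma 5 shows that this projection increases the bound on total movement only by the factor $\sqrt b\,L$. Lemmas 6 and 7 then sample and approximately invert the Schur complement without forming either it or the projected constraint matrix.

## 7. Conclusions

For tree-sparse convex programs with fixed block size that satisfy (A1) and (A2), the cost per digit is linear in both the tree size and the number of global constraints, up to logarithmic factors, once $N\ge m^2$. The quadratic dependence on $m$ in the usual Schur complement approach can thus be avoided for the complete optimization problem.

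The analysis assumes exact arithmetic, and its constants are far too large for direct use. We do not know whether the bound can be attained deterministically, or whether $Nm$ can be replaced by $N$ plus the number of nonzero coefficients in the global constraints. Our local models also give no polynomial dependence on $k$.

## References

[1] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang, *Minimum cost flows, MDPs, and ℓ₁-regression in nearly linear time for dense instances*, Proc. STOC, 2021.

[2] J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, and D. Wang, *Bipartite matching in nearly-linear time on moderately dense graphs*, Proc. FOCS, 2020.

[3] J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song, *Solving tall dense linear programs in nearly linear time*, Proc. STOC, 2020.

[4] M. B. Cohen, Y. T. Lee, and Z. Song, *Solving linear programs in the current matrix multiplication time*, J. ACM, 68 (2021).

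[5] D. Coppersmith and S. Winograd, *Matrix multiplication via arithmetic progressions*, J. Symbolic Comput., 9 (1990), pp. 251–280.

[6] S. Dong, G. Goranci, L. Li, S. Sachdeva, and G. Ye, *Fast algorithms for separable linear programs*, arXiv:2310.16351, 2023.

[7] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, arXiv:2208.03811, 2022.

[8] S. Dong, Y. T. Lee, and G. Ye, *A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path*, arXiv:2011.05365, 2020.

[9] G. N. Frederickson, *Ambivalent data structures for dynamic 2-edge-connectivity and k smallest spanning trees*, SIAM J. Comput., 26 (1997), pp. 484–538.

[10] Y. Gu and Z. Song, *A faster small treewidth SDP solver*, arXiv:2211.06033, 2022.

[11] O. H. Ibarra, S. Moran, and R. Hui, *A generalization of the fast LUP matrix decomposition algorithm and applications*, J. Algorithms, 3 (1982), pp. 45–56.

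[12] P. Indyk, *Stable distributions, pseudorandom generators, embeddings, and data stream computation*, J. ACM, 53 (2006), pp. 307–323.

[13] Y. T. Lee and A. Sidford, *Efficient inverse maintenance and faster algorithms for linear programming*, Proc. FOCS, 2015.

[14] Y. T. Lee and S. S. Vempala, *Tutorial on the robust interior point method*, arXiv preprint, 2021.

[15] Y. P. Liu, R. Peng, C. Tang, A. Weng, and J. Yang, *Adaptive matrix sparsification and applications to empirical risk minimization*, arXiv preprint, 2025.

[16] E. Solomonik, *Sparse LDL, LU, and inverse butterfly factorization via tree decomposition*, arXiv:2504.20305, 2025.

[17] M. C. Steinbach, *Tree-sparse convex programs*, ZIB-Report 01-08, 2001.

[18] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.

[19] B. Yamnitsky and L. A. Levin, *An old linear programming algorithm runs in polynomial time*, Proc. FOCS, 1982, pp. 327–328.
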